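# Rank Is Robustness: Optimal Invisible Watermarking through Regeneration in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How robust can a watermark be if it may move an image by at most $\varepsilon$ and must have false-positive rate $\alpha$? We show that the answer is, up to constants, the distance an image travels when it is regenerated from noise of variance $\varepsilon^2/\log(1/\alpha)$. We construct a watermark that survives every keyless attack of smaller size, and one attack of larger size that removes every watermark. The bounds match for every generator with Gaussian seeds, at every intermediate timestep of a diffusion model with a Lipschitz denoiser, and in pixel space for mixtures of log-concave distributions. In the last case, the best exponent against attacks of size $\Delta$ is $\log(1/\alpha)\asymp r\varepsilon^2/\Delta^2$, where $r$ is the trace of the denoiser's Jacobian. Robustness therefore comes from the rank of the Jacobian, and its null space contributes nothing. For Gaussian mixtures, and for Gaussian seeds with a Lipschitz generator, we also give a polynomial-time embedder.

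## 1 Introduction

An image watermark should be *consistent*, so that the marked image stays close to the original. It should also be *robust*, so that the mark survives editing. Both properties are wanted in the server scenario, where the provider marks what it generates, and in the user scenario, where an existing image is marked.

Li, Zhang and Qu [LZQ24] address both scenarios with Shallow Diffuse. They perturb an intermediate state of the sampler, where the denoiser's Jacobian has low rank, so that most of the perturbation falls in its null space. Their theorems concern one sampling step of an exactly linear denoiser and involve no attacker. They measure the trade-off between consistency and robustness experimentally. In the other direction, Zhao et al. [Zha+24a] prove that adding enough noise and then denoising removes any invisible watermark. To our knowledge, matching bounds were known only for memoryless or Gaussian sources (Appendix A discusses related work). This leaves open what the best trade-off is for a generative model, and whether low rank helps.

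We answer both questions by turning the regeneration attack into a watermark. Regenerating $r$-dimensional data from noise of variance $s$ moves it by about $\sqrt{rs}$. Biasing the regeneration by a factor $\alpha^{-O(1)}$ writes a key into the image at that large scale. Yet the *distribution* of the biased output is only $O(\sqrt{s\log(1/\alpha)})$ away from the data distribution in transport distance. The embedder can therefore reach it by a far smaller change, and neither the attacker nor the detector can tell the difference.

**Our contributions.**

- **Robustness against all attacks.** For every smooth data distribution we construct a consistent watermark with a guarantee against all bounded keyless attacks. Attack size may be measured in any Euclidean feature space, and detection needs no inversion (Theorems 1 and 3(a)).
- **The optimal trade-off.** A single attack matches this watermark up to dimension-free constants (Theorems 2 and 3). The Lipschitz assumption of [LZQ24] suffices, without their linearity assumption.
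- **The role of rank.** For log-concave mixtures and for manifolds, the optimal exponent is of order $r\varepsilon^2/\Delta^2$ (Theorem 4, Corollary 1). For mixtures of low-rank Gaussians we also determine how many keys one image can carry, a direction left open in [LZQ24] (Corollary 2).
- **Efficiency.** For Gaussian seeds and Gaussian mixtures, $O(d^4\log(1/\alpha))$ black-box calls attain the same order with mean-square consistency (Theorem 5).

## 2 Preliminaries

### 2.1 The Watermarking Game

Let $X\sim\mu$ on $\mathbb R^d$. Attacks are measured by
$$\rho(x,y)=\|\phi(x)-\phi(y)\|,\qquad U(x,\Delta)=\{y:\rho(x,y)\le\Delta\},$$
for a measurable map $\phi:\mathbb R^d\to\mathbb R^m$. If $X$ is an image, $\phi$ may be the identity or a perceptual embedding. If $X$ is a seed or an intermediate state, $\phi$ includes the rest of the sampler. Throughout, $\alpha=e^{-B}$ with $B\ge1$.

An *$(\varepsilon,\alpha)$-scheme* consists of a key $K$ independent of $X$, a marked point $X^{\mathcal W}$ computed from $(X,K)$ and private randomness, and an acceptance set $D_K$. It must satisfy
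$$\|X^{\mathcal W}-X\|\le\varepsilon\ \text{ a.s.},\qquad \mathbb P(X\in D_K)\le\alpha .$$
It is *realistic* if the law of $X^{\mathcal W}$, averaged over the key, is within total variation $\alpha$ of $\mu$.

A *$\Delta$-attack* is a randomized map $X^{\mathcal W}\mapsto Y$ with $\rho(X^{\mathcal W},Y)\le\Delta$. The attacker knows $\mu$, $\phi$ and the scheme, and has unlimited computing power. It sees one marked point and has no access to the key or the detector. We study
$$\mathrm{TPR}^*(\varepsilon,\Delta,\alpha)=\sup_{\text{realistic schemes}}\ \inf_{\Delta\text{-attacks}}\ \mathbb P(Y\in D_K).$$
When $\phi$ is 1-Lipschitz and $2\varepsilon\le\Delta$, all our upper bounds also hold for schemes that are not realistic.

### 2.2 Diffusion Models and Regeneration

A diffusion model noises data as $x_t=a_tx_0+\sqrt{1-a_t^2}\,\xi$, where $\xi\sim\gamma=\mathcal N(0,I_d)$ and $a_t$ decreases continuously from 1 to 0. Let $p_t$ be the law of $x_t$. Let $f_t(x)=\mathbb E[x_0\mid x_t=x]$ be the posterior mean predictor, and $J_t$ its Jacobian.

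A *regeneration* of $\mu$ passes $X$ through a channel with output $Z$ and then resamples from the posterior $\mu_Z$. Its kernel $R(x,\cdot)=\mathbb E[\mu_Z\mid X=x]$ preserves $\mu$. We use two kinds.

- *Gaussian regeneration through a map $S$* has $Z=S(X)+\sqrt s\,\xi$. Its kernel $R^S_s$ is defined at every $x\in\mathbb R^d$. We write $R_s$ when $S$ is the identity.
- *Langevin regeneration* applies when $\mu$ has a smooth positive density $e^{-V}$. Let $P_s$ be the semigroup of $dX_\tau=-\nabla V\,d\tau+\sqrt2\,dW_\tau$ and take $Z=X_{s/2}$. By reversibility, the kernel is $P_s$.

Our bounds involve the fraction of images that a regeneration moves far:
$$q_R(\Delta,b)=\mu\{x:\ R(x,U(x,\Delta))\le e^{-b}\}.$$
They rest on a concentration property and a Harnack property, each required for all Borel sets and all points:
$$\int_A R(x,A')\,d\mu(x)\le e^{-\operatorname{dist}(A,A')^2/(8s)},\tag{$C_s$}$$
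$$R(x',D)^2\le R(x,D)\,e^{\|x-x'\|^2/s}.\tag{$H_s$}$$
Langevin regeneration always has the first, and $R_s$ always has the second (Lemma 1). The two noise levels that matter are
$$s_-=\frac{\varepsilon^2}{5000B},\qquad s_+=\frac{12\,\varepsilon^2}{B}.$$

## 3 Watermarking by Tilting and Transport

### 3.1 Watermark Design and Detection

The key consists of $n=\lceil800B\rceil$ independent pairs $K_j=(u_j,\theta_j)$. Here $u_j\sim\mathcal N(0,\Delta^{-2}I_m)$, and $\theta_j$ is independent and uniform on $[0,2\pi)$. These define random Fourier features [RR07],
$$h_j(y)=\cos(\langle u_j,\phi(y)\rangle+\theta_j).$$
They satisfy
$$\mathbb E\,h_j(y)=0,\qquad \mathbb E\,h_j(y)h_j(y')=\tfrac12k(y,y'),\qquad k(y,y')=e^{-\rho(y,y')^2/(2\Delta^2)}.\tag{1}$$
The detector thresholds their sum.

### 3.2 Injecting the Watermark

Fix a regeneration. We tilt each posterior with the multiplicative update behind tournament sampling [Dat+24]:
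$$\nu_0^z=\mu_z,\qquad \nu_j^z(dy)=\Big(1+\tfrac12\Big[h_j(y)-\int h_j\,d\nu_{j-1}^z\Big]\Big)\nu_{j-1}^z(dy).\tag{2}$$
A sample from $\nu_n^Z$ would carry the key, but it would be far from $X$. We use it only to define the target law $\nu_K=\mathbb E_Z\,\nu_n^Z$.

> **Algorithm 1.**
>
> *Inject.* Take the coupling of $\mu$ and $\nu_K$ constructed in Appendix B.1. Given $X$, draw its partner. Output the partner if it is within $\varepsilon$ of $X$, and output $X$ otherwise.
>
> *Detect.* Accept $y$ if $\sum_{j\le n}h_j(y)\ge n/20$.

The input is just a sample of $\mu$, so the algorithm serves both scenarios.

### 3.3 Removing a Watermark

The *conditioned regeneration attack* regenerates $X^{\mathcal W}$ afresh until the result is within the budget. Thus $Y$ has law $R(X^{\mathcal W},\cdot)$ conditioned on $U(X^{\mathcal W},\Delta)$. If that ball has probability zero, $Y=X^{\mathcal W}$. This attack does not depend on the scheme. When $X$ is a latent variable, it presumes that the attacker can invert the sampler.

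## 4 Theoretical Justification

All proofs are in Appendix B. We have not optimized the constants.

**Theorem 1 (Robustness of the watermark).** *If $R$ satisfies $(C_{s_-})$, then Algorithm 1 is a realistic $(\varepsilon,\alpha)$-scheme, and $\mathbb P(y\in D_K)\le\alpha$ for every fixed $y$. Under every $\Delta$-attack,*
$$\mathbb P(Y\in D_K)\ \ge\ \mathbb P\big(\mu_Z(U(X,3\Delta))\le e^{-560B}\big)-2\alpha\ \ge\ q_R(3\Delta,600B)-3\alpha .$$

The proof uses $Y$ only through $\phi(Y)$. It therefore allows the attacker to return any vector within $\Delta$ of $\phi(X^{\mathcal W})$, including images that the model cannot generate.

**Theorem 2 (Removal of every watermark).** *Suppose $R$ satisfies $(H_{s_+})$. Take any $(\varepsilon,\alpha)$-scheme that is realistic or has $\rho(X,X^{\mathcal W})\le\Delta/2$ a.s. Under the conditioned regeneration attack,*
$$\mathbb P(Y\in D_K)\le q_R(\Delta/2,B/16)+2\alpha^{1/4}.$$

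The trade-off is thus determined whenever one family of regenerations has both properties. The Lipschitz half of the assumption in [LZQ24], imposed on the exact predictor, provides such a family.

**Assumption 1.** *For the injection time $t$, we have $\|J_{t'}(x)\|_2\le L$ for all $x$ and all $t'\ge t$.*

**Theorem 3 (Optimal trade-off).** *Let $\phi$ be any measurable map.*

*(a) For every $\mu$ with a smooth positive density,*
$$q_{P_{s_-}}(3\Delta,600B)-3\alpha\ \le\ \mathrm{TPR}^*\ \le\ q_{R_{s_+}}(\Delta/2,B/16)+2\alpha^{1/4}.$$

*(b) In each case below, a single family of regenerations $(Q_s)$ gives both bounds:*
$$\boxed{\ q_{Q_{s_-/\Lambda^2}}(3\Delta,600B)-3\alpha\ \le\ \mathrm{TPR}^*\ \le\ q_{Q_{s_+}}(\Delta/2,B/16)+2\alpha^{1/4}.\ }\tag{3}$$

1. *$\mu$ is log-concave, for instance the law of a Gaussian seed. Here $Q_s=R_s$ and $\Lambda=1$.*
2. *$\mu=e^{-V}$ with $V$ smooth, $\nabla^2V\succeq-\kappa I$, $\kappa\ge0$ and $24\kappa\varepsilon^2\le B$. Here $Q_s$ may be either $R_s$ or $P_s$, and $\Lambda=1$.*
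3. *$\mu=p_t$ with $0<a_t<1$, and Assumption 1 holds. Here $Q_s=R_s^S$, where $S$ is the rescaled continuous-time DDIM inversion map of Lemma 2, and $\Lambda=\big(\frac{1+a_t}{1-a_t}\big)^{L/2}$.*

The two sides of (3) are the same function at arguments that differ by constants. Indeed, for $B\ge9600$, Theorem 1 bounds the right side by
$$\mathrm{TPR}^*\big(2.5\Lambda\varepsilon,\ \Delta/6,\ \alpha^{1/9600}\big)+5\alpha^{1/9600}.$$
So the watermark and the attack are both optimal up to constants that depend on neither $d$ nor $\phi$. Case 3 is the setting of Shallow Diffuse, with $\varepsilon$ playing the role of the injection strength.

We next express the answer through the Jacobian. Let $Z=X+\sqrt s\,\xi$ and define the random variable
$$\bar v_s=\operatorname{tr}\operatorname{Cov}(\phi(X)\mid Z).$$
For a mixture with component label $I$, define also
$$v_s=\operatorname{tr}\operatorname{Cov}(\phi(X)\mid I,Z).$$
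The denoiser $z\mapsto\mathbb E[X\mid Z=z]$ has Jacobian $J=\operatorname{Cov}(X\mid Z)/s$. For $\phi=\mathrm{id}$ we therefore have $\bar v_s=s\operatorname{tr}J$. Likewise, $v_s/s$ is the trace of the Jacobian of the component's denoiser.

**Theorem 4 (Rank determines robustness).** *Let $\phi$ be 1-Lipschitz.*

*(a) For every $\mu$,*
$$\mathrm{TPR}^*\le\mathbb E\min\{1,\,8\bar v_{s_+}/\Delta^2\}+3\alpha^{1/16}.$$

*(b) If $\mu$ is a mixture of $N$ log-concave laws, possibly degenerate, and $\Delta\ge7\varepsilon$, then*
$$\mathbb P(v_{s_-}\ge25\Delta^2)-2\alpha\ \le\ \mathrm{TPR}^*\ \le\ \mathbb P(v_{s_+}>\Delta^2/64)+(N+5)\,\alpha^{1/32}.$$

For $\phi=\mathrm{id}$, part (b) says that the fraction of images that can be protected is the fraction with $\operatorname{tr}J\gtrsim B\Delta^2/\varepsilon^2$. No separation between the components is needed.

Part (a) is a version of the removal argument of [Zha+24a]. Since $\operatorname{tr}J\le\|J\|_2\operatorname{rank}J$, it shows that a bounded Jacobian of low rank limits every watermark of a given pixel distortion. A large null space makes a latent perturbation invisible, as [LZQ24] show, but it adds no robustness.

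**Theorem 5 (Efficient embedding).** *Let $\mu$ be a Gaussian mixture with known parameters, and let $\phi$ be 1-Lipschitz and given by an oracle. Let $\varepsilon\le\Delta$, $n=\lceil20000B\rceil$ and $s=\varepsilon^2/n$. There is an embedder making $O(Bd^4)$ oracle calls such that $X^{\mathcal W}\sim\mu$ exactly and $\mathbb E\|X^{\mathcal W}-X\|^2\le\varepsilon^2$. The detector $\sum_{j\le n}h_j(y)\ge n/100$ accepts each fixed $y$ with probability at most $\alpha$. Under every $\Delta$-attack,*
$$\mathbb P(Y\in D_K)\ge\mathbb P(v_s\ge25\Delta^2)-\alpha-200\,\varepsilon^2/\Delta^2 .$$

The remaining work is polynomial in a real-arithmetic model with Gaussian sampling, matrix square roots, cosines, and the Gaussian distribution function and its inverse. Taking $\mu=\gamma$ and rescaling $\phi$ covers every Lipschitz generator.

## 5 Consequences for Low-Dimensional Data

In this section $\phi=\mathrm{id}$, $c=1/250000$ and $C=768$.

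### 5.1 Trade-off between Consistency and Robustness

The first model below is the mixture of low-rank Gaussians [Wan+24, Che+24] that motivates Shallow Diffuse.

**Corollary 1.** *Let $\Delta\ge7\varepsilon$ and $\Theta=r\varepsilon^2/\Delta^2$.*

*(i) Let $\mu$ be a mixture of $N$ Gaussians whose covariances are orthogonal projections of rank $r$, and let $\Delta^2\le r/50$. If $B\le c\Theta$, then $\mathrm{TPR}^*\ge1-2\alpha$. If $B\ge C\Theta$, then $\mathrm{TPR}^*\le(N+5)\alpha^{1/32}$.*

*(ii) Let $\mu$ have a smooth positive density on a compact connected smooth $r$-dimensional submanifold without boundary. Let $\varepsilon\to0$ with $\alpha$ and $\Delta/\varepsilon$ fixed. If $B\le c\Theta$, then $\liminf\mathrm{TPR}^*\ge1-3\alpha$. In all cases, $\limsup\mathrm{TPR}^*\le96\,\Theta/B+3\alpha^{1/16}$.*

The attacker must therefore spend about $\sqrt{r/B}$ times what the embedder spends, whatever the ambient dimension.

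Some hypothesis on $\mu$ is needed for Gaussian regeneration to give the right answer. Let $\mu$ be uniform on $\{2\Delta e_1,\dots,2\Delta e_d\}$, with $2\varepsilon\le\Delta$. Rounding to the nearest atom recovers $X$, so $\mathrm{TPR}^*\le\alpha$. However, the mutual information between $X$ and $Z$ is at most $2\Delta^2/s_+$. Fano's inequality then gives $R_{s_+}(x,\{x\})\to0$ as $d\to\infty$, so $q_{R_{s_+}}(\Delta/2,B/16)=1$ for large $d$.

### 5.2 Multi-key Watermarking

**Corollary 2.** *In the setting of Corollary 1(i), with total distortion $\varepsilon$, the following hold against the worst $\Delta$-attack.*

*(i) Consider $M$ independent keys embedded in one image, each with false-positive rate at most $\alpha$ on every fixed image. If $MB\le c\Theta$, all of them can be detected with probability at least $1-(M+1)\alpha$. If $MB\ge C\Theta$, no scheme detects all of them with probability above $(N+5)\alpha^{M/32}$.*

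*(ii) Consider identifying one uniformly chosen user among $M\ge3$. If $2\log M\le c\Theta$, this is possible with probability at least $1-2/M$. If $\log M\ge C\Theta$, no scheme succeeds with probability above $(N+5)M^{-1/32}$.*

## 6 Conclusion

For the distributions in Theorems 3(b) and 4(b), one regeneration supplies both an optimal attack and an optimal watermark, up to constants. In pixel space, the resulting trade-off is governed by the trace of the denoiser's Jacobian.

Our constants are far too large for practical use, so the results determine the scaling only. The model excludes key reuse and detector queries. We do not claim that Algorithm 1 is efficient in general. For an arbitrary distribution the two bounds in Theorem 3(a) need not meet, and we do not know a formula that covers every case.

## A Related Work

### A.1 Image Watermarking

Watermarking capacity is classical for memoryless and Gaussian hosts [MO03, CL02, MM04], including under a realism constraint [WM08]. Those results have exact constants. Ours lose constants, but they apply to a single sample of a dependent, non-Gaussian source with a nonlinear attack metric.

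Removal by noising and denoising is due to [Zha+24a], and removal by a quality-preserving random walk is due to [Zha+24b]. Theorem 2 builds on the first idea. The main new ingredient here is the matching watermark.

Seed-based methods [Wen+23, GZS25] do not keep the marked image near a given original. Neither does the method of [YPZ26], which selects among independent generations by hashing their features. Its "semantic entropy" is a global analogue of our local small-ball condition. Jeon, Lee and Lim [JLL26] find the capacity against regeneration for a scalar Gaussian generator, again without a consistency constraint.

### A.2 Low-dimensional Structure and Transport

Low-rank denoiser Jacobians are studied in [Wan+24, Che+24]. It is observed in [JLL26] that null directions of a linear Gaussian generator carry no information. Yao et al. [Yao+26] argue that denoising suppresses perturbations normal to the data.

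The flow estimate in Lemma 2 follows [KM12, MS23]. Beigi et al. [BEMN25] use triangular transport to move a Gaussian sample into a set of measure $\alpha$ in time polynomial in $d/\alpha$. Theorem 5 uses the same kind of transport. It treats one feature at a time, which makes the cost logarithmic in $1/\alpha$.

## B Proofs in Sections 4 and 5

Facts F1–F5 and Lemmas 1–3 are stated in Appendix C.

### B.1 Proof of Theorem 1

For fixed $y$, the $h_j(y)$ are independent, centered and bounded by 1. Hoeffding's inequality gives $\mathbb P(y\in D_K)\le e^{-n/800}\le\alpha$.

*An auxiliary experiment.* Draw $(X,Z)$ independently of $K$, and then draw $\tilde X\sim\nu_n^Z$. The $j$-th factor in (2) lies in $[0,2]$, depends on the key only through $K_1,\dots,K_j$, and has $\nu_{j-1}^z$-mean 1. By (1), it also has mean 1 over $K_j$. Integrating out $K_n,K_{n-1},\dots$ in that order gives two facts.

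- The pair $(Z,\tilde X)$ has the same law as $(Z,X)$.
- Given $(Z,\tilde X,K_1,\dots,K_{j-1})$, the density of $K_j$ with respect to its prior is $1+\frac12[h_j(\tilde X)-\int h_j\,d\nu^Z_{j-1}]$.

Since $n\le801B$, we also have
$$\nu_j^z\le2^n\mu_z\le e^{556B}\mu_z\qquad(j\le n).\tag{4}$$

*The coupling.* Fix the key. The pair $(X,\tilde X)$ has marginals $\mu$ and $\nu_K$. By (4), its law is at most $e^{556B}\mu(dx)R(x,dy)$. Let $A$ be closed and let $A'$ be its closed $0.95\varepsilon$-neighborhood. Since $(0.95\varepsilon)^2/(8s_-)\ge564B$, property $(C_{s_-})$ gives
$$\mu(A)\le\nu_K(A')+\mathbb P(X\in A,\ \tilde X\notin A'\mid K)\le\nu_K(A')+\alpha .$$
By F1, some coupling of $\mu$ and $\nu_K$ has distance greater than $0.95\varepsilon$ with probability at most $\alpha$.

Fix a continuous cost lying between $\mathbf 1\{\|x-y\|>\varepsilon\}$ and $\mathbf 1\{\|x-y\|>0.95\varepsilon\}$. Algorithm 1 uses an optimal coupling for this cost, chosen measurably in $K$ [Vil09, Cor. 5.22]. It discards the partner with probability at most $\alpha$. Hence $(X^{\mathcal W},K)$ is within total variation $\alpha$ of $(\tilde X,K)$. In particular, the scheme is realistic.

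*Robustness.* At a cost of $\alpha$, we may assume that the attack is applied to $\tilde X$. Then $Y$ is independent of $(Z,K)$ given $\tilde X$. So the conditional density of $K_j$ above is unchanged when we condition on
$$\mathcal F_{j-1}=\sigma(Z,\tilde X,Y,K_1,\dots,K_{j-1}).$$
By (1),
$$\mathbb E[h_j(Y)\mid\mathcal F_{j-1}]=\tfrac14\Big(k(Y,\tilde X)-\int k(Y,w)\,\nu_{j-1}^Z(dw)\Big).$$

We have $k(Y,\tilde X)\ge e^{-1/2}$. For $w\notin U(\tilde X,3\Delta)$, we have $\rho(Y,w)>2\Delta$ and hence $k(Y,w)\le e^{-2}$. Consider the $\mathcal F_0$-measurable event
$$E=\{\mu_Z(U(\tilde X,3\Delta))\le e^{-560B}\}.$$
On $E$, inequality (4) gives $\nu_{j-1}^Z(U(\tilde X,3\Delta))\le e^{-4}$. Every conditional mean is then at least
$$\tfrac14\big(e^{-1/2}-e^{-2}-e^{-4}\big)>\tfrac1{10}.$$
By the Azuma–Hoeffding inequality, the probability that $E$ occurs and the detector rejects is at most $e^{-n/800}\le\alpha$. Since $(Z,\tilde X)$ has the law of $(Z,X)$, this proves the first bound.

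Finally, $\mathbb E[\mu_Z(U(X,3\Delta))\mid X=x]=R(x,U(x,3\Delta))$. When this is at most $e^{-600B}$, Markov's inequality shows that the threshold $e^{-560B}$ is exceeded with conditional probability at most $\alpha$. This proves the second bound. ∎

### B.2 Proof of Theorem 2

Define
$$F=\{x:R(x,U(x,\Delta/2))>e^{-B/16}\},\qquad G=\{x:R(x,U(x,\Delta))\ge e^{-5B/24}\}.$$
Then $F\subset G$ and $\mu(F^c)=q_R(\Delta/2,B/16)$. For a realistic scheme, it follows that $\mathbb P(X^{\mathcal W}\notin G)\le\mu(F^c)+\alpha$.

Suppose instead that $\rho(X,X^{\mathcal W})\le\Delta/2$. We have $\varepsilon^2/s_+=B/12$, so for $X\in F$ property $(H_{s_+})$ gives
$$R(X^{\mathcal W},U(X^{\mathcal W},\Delta))\ge R(X^{\mathcal W},U(X,\Delta/2))\ge e^{-B/8-B/12}.$$
Thus $X^{\mathcal W}\in G$, and the same bound on $\mathbb P(X^{\mathcal W}\notin G)$ holds.

On $\{X^{\mathcal W}\in G\}$, a second use of $(H_{s_+})$ gives
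$$\mathbb P(Y\in D_K\mid X,X^{\mathcal W},K)\le e^{5B/24}R(X^{\mathcal W},D_K)\le e^{B/4}R(X,D_K)^{1/2}.$$
Since $X$ is independent of $K$ and $R$ preserves $\mu$, we have $\mathbb E\,R(X,D_K)=\mathbb E\,\mu(D_K)\le\alpha$. By Jensen's inequality, the right side has mean at most $\alpha^{1/4}$. ∎

### B.3 Proof of Theorem 3

By Theorems 1 and 2, it suffices to check $(C_{s_-})$ for the kernel in each lower bound and $(H_{s_+})$ for the kernel in each upper bound.

Part (a) follows from Lemma 1(i) and (ii). In part (b), case 1 follows from Lemma 1(ii) and (iii) with $S=\mathrm{id}$. Case 2 follows from Lemma 1(i), (ii) and (iv), because $2\kappa s_-\le2\kappa s_+\le1$. Case 3 follows from Lemma 1(ii) and (iii) with the map of Lemma 2. ∎

### B.4 Proof of Theorem 4

*Part (a).* Let $X'\sim R_{s_+}(X,\cdot)$ and put $q=q_{R_{s_+}}(\Delta/2,B/16)$. Then
$$\mathbb P(\rho(X,X')>\Delta/2)\ge q-\alpha^{1/16}.$$
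Given $Z$, the points $X$ and $X'$ are independent with law $\mu_Z$. Hence $\mathbb E[\rho(X,X')^2\mid Z]=2\bar v_{s_+}$. Apply Markov's inequality given $Z$, and then Theorem 2.

*Part (b), lower bound.* Use the regeneration that observes $(I,Z)$, with $s=s_-$. Its posteriors are $s_-$-strongly log-concave, so it satisfies $(C_{s_-})$ by F2. If $v_{s_-}\ge25\Delta^2$, Lemma 3 bounds the posterior mass of every ball of radius $3\Delta$ by $e^{-\Delta^2/(2s_-)}\le e^{-560B}$. Apply the first bound of Theorem 1.

*Part (b), upper bound.* Let $s=s_+$ and $\delta=\alpha^{1/32}$. Write $w_i(Z)=\mathbb P(I=i\mid Z)$ and $\bar\phi=\mathbb E[\phi(X)\mid I,Z]$. Consider
$$E=\{w_I(Z)\ge\delta,\quad v_s\le\Delta^2/64,\quad \|\phi(X)-\bar\phi\|\le\Delta/4\}.$$

First,
$$\mathbb P(w_I(Z)<\delta)=\mathbb E\sum_iw_i(Z)\mathbf 1\{w_i(Z)<\delta\}\le N\delta .$$
Next, if $v_s\le\Delta^2/64$, then $\|\phi(X)-\bar\phi\|$ has mean at most $\Delta/8$ given $(I,Z)$. By F2, it exceeds $\Delta/4$ with conditional probability at most $e^{-\Delta^2/(128s)}$. This is at most $\delta$ because $\Delta\ge7\varepsilon$. Therefore
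$$\mathbb P(E^c)\le\mathbb P(v_s>\Delta^2/64)+(N+1)\delta .$$

On $E$, Markov's inequality shows that the posterior given $(I,Z)$ puts mass at least $3/4$ on $\{y:\|\phi(y)-\bar\phi\|\le\Delta/4\}$. This set lies in $U(X,\Delta/2)$, so $\mu_Z(U(X,\Delta/2))\ge\frac34\delta$. It follows that
$$R_s(x,U(x,\Delta/2))\ge\tfrac34\delta\,\mathbb P(E\mid X=x).$$
If the left side is at most $e^{-B/16}=\delta^2$, then $\mathbb P(E\mid X=x)\le\frac43\delta$. Hence $q\le\mathbb P(E^c)+\frac43\delta$, and Theorem 2 finishes the proof. ∎

### B.5 Proof of Theorem 5

Given $X$, the embedder samples $I$ and $Z=X+\sqrt s\,\xi$. We condition on these throughout. The posterior is the law of $x(W)=x_*+\Sigma^{1/2}W$, where $W\sim\gamma$ and $\Sigma\preceq sI_d$.

The embedder samples $W_0$ from $\gamma$ conditioned on $x(W_0)=X$, so that $W_0\sim\gamma$. It then computes $W_j=T_j(W_{j-1})$ for $j\le n$, with the maps $T_j$ defined next, and outputs $x(W_n)$.

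*One round.* Let $\bar w$ be $w$ with each coordinate rounded to the nearest point of $d^{-1/2}\mathbb Z\cap[-2\sqrt d,2\sqrt d]$. This grid has $4d+1$ points. Using $(|w_i|-2\sqrt d)_+\le w_i^2/(8\sqrt d)$, we get
$$\mathbb E\|W-\bar W\|^2\le\tfrac14+\tfrac3{64}\le1.$$

Put $H(w)=h_j(x(\bar w))$. Draw $\ell=(800d)^2$ private samples $w^{(1)},\dots,w^{(\ell)}$ from $\gamma$, and let $\zeta_j$ consist of these samples and $K_j$. Define
$$A_i(w_{\le i})=\frac1\ell\sum_{l\le\ell}H(w_{\le i},w^{(l)}_{>i}),\qquad \beta_i=A_i(w_{\le i})-\int A_i(w_{<i},t)\,\mathcal N(0,1)(dt).$$
For fixed $\zeta_j$, the partial sums of the $\beta_i$ form a martingale under $\gamma$, with $|\beta_i|\le2$. Stop it when its absolute value first exceeds 3, and call the stopped martingale $(M_i)_{i\le d}$. Then $|M_i|\le5$. Hence $g_j=1+M_d/10$ is a density with respect to $\gamma$, with values in $[\frac12,\frac32]$.

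Let $T_j$ be the increasing triangular map from $\gamma$ to $g_j\gamma$. The first $i$ coordinates of $g_j\gamma$ have density $1+M_i/10$. So each conditional law is a Gaussian times a step function, which can be computed with $(4d+1)\ell$ oracle calls. Evaluating $T_j$ therefore takes $O(d^4)$ calls.

Replacing $\theta_j$ by $\theta_j+\pi$ changes the sign of $M_d$. Thus $\mathbb E_{\zeta_j}g_j(w)=1$ for every $w$. By induction $W_j\sim\gamma$, and so $X^{\mathcal W}\sim\mu$.

*The signal of one round.* Fix $w$ and $K_j$. Each $\beta_i$ is an average of $\ell$ independent terms bounded by 2, with mean
$$\beta_i^*=\mathbb E_\gamma[H\mid w_{\le i}]-\mathbb E_\gamma[H\mid w_{<i}].$$
So $\eta=\sum_i|\beta_i-\beta_i^*|$ has mean at most $2d/\sqrt\ell=1/400$.

The partial sums of the $\beta_i^*$ are bounded by 2. If $\eta\le1$, no stopping occurs, and $M_d$ differs from $H(w)-\int H\,d\gamma$ by at most $\eta$. Otherwise they differ by at most $7\le7\eta$. The mean error is therefore below $0.02$. By (1), for every $y$ and $w$,
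$$\mathbb E_{\zeta_j}[h_j(y)g_j(w)]\ge\frac1{10}\Big(\tfrac12k(y,x(\bar w))-\tfrac12\int k(y,x(\bar w'))\,\gamma(dw')-0.02\Big).\tag{5}$$

*Consistency.* Given $\zeta_{>j}$, the point $W_j$ has law $\gamma$, and $T_n\circ\dots\circ T_{j+1}$ is increasing and triangular. Write $\mathsf I$ for mutual information. By F5, the chain rule and data processing,
$$\mathbb E\|W_n-W_j\|^2\le2\,\mathsf I(\zeta_{>j};W_n)=2\sum_{l>j}\mathsf I(\zeta_l;W_n\mid\zeta_{>l})\le2\sum_{l>j}\mathsf I(\zeta_l;W_l)\le\frac n2 .$$
The last step uses $\mathrm{KL}(g_l\gamma\,\|\,\gamma)\le\int(g_l-1)^2d\gamma\le\frac14$.

Taking $j=0$ gives $\mathbb E\|X^{\mathcal W}-X\|^2\le\varepsilon^2/2$. Also, $e_j=\sqrt s\,\|W_n-\bar W_j\|$ satisfies $\mathbb E\,e_j^2\le2s(n/2+1)\le2\varepsilon^2$. Hence $\frac1n\sum_je_j\le\Delta/10$ except with probability at most $200\varepsilon^2/\Delta^2$.

*Robustness.* The $\sigma$-fields $\mathcal G_j=\sigma(Y,W_j,\zeta_{>j})$ increase as $j$ decreases, and $h_j(Y)$ is $\mathcal G_{j-1}$-measurable. The later rounds and the attack use randomness independent of $(\zeta_j,W_j)$. So, given $\mathcal G_j$, the variable $\zeta_j$ has density $g_j(W_j)$ with respect to its prior.

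Suppose $v_s\ge25\Delta^2$. The kernel $k$ is $\Delta^{-1}$-Lipschitz in each argument with respect to $\rho$. By Lemma 3, the integral in (5) is at most
$$e^{-9/2}+e^{-\Delta^2/(2s)}+\sqrt s/\Delta\le0.02.$$
Moreover, $k(Y,x(\bar W_j))\ge0.6-e_j/\Delta$. Thus
$$\mathbb E[h_j(Y)\mid\mathcal G_j]\ge0.027-\frac{e_j}{20\Delta}.$$
When $\frac1n\sum_je_j\le\Delta/10$, these conditional means sum to at least $n/50$. By the Azuma–Hoeffding inequality in reverse order, $\sum_jh_j(Y)$ falls more than $n/100$ below the sum of its conditional means with probability at most $e^{-n/20000}\le\alpha$. Hoeffding's inequality gives the same bound for false positives. ∎

### B.6 Proofs of the Corollaries

*Corollary 1(i).* Here $v_s=rs/(1+s)$. If $B\le c\Theta$, then $v_{s_-}\ge\frac r2\min\{s_-,1\}\ge25\Delta^2$. If $B\ge C\Theta$, then $v_{s_+}\le rs_+\le\Delta^2/64$. Apply Theorem 4(b).

*Corollary 1(ii).* Use Langevin regeneration on the manifold. It satisfies $(C_s)$ by F3, because geodesic distance dominates Euclidean distance. Started at $x$, the increment $(X_s-x)/\sqrt{2s}$ converges in law to a standard Gaussian on the tangent space as $s\to0$.

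If $B\le c\Theta$, then $rs_-\ge50\Delta^2$ and $r\ge250000B$. So for every $x$,
$$\limsup P_{s_-}(x,U(x,3\Delta))\le\mathbb P(\chi_r^2\le r/4)\le e^{-0.3r}<e^{-600B}.$$
Thus $q_{P_{s_-}}(3\Delta,600B)\to1$, and Theorem 1 gives the lower bound.

For the upper bound, let $\Pi$ be a nearest-point projection onto the manifold. Then $\|X-\Pi Z\|\le2\sqrt s\,\|\xi\|$, and the derivative of $\Pi$ on the manifold is the tangent projection. Dominated convergence gives
$$\mathbb E\,\bar v_s\le\mathbb E\|X-\Pi Z\|^2=(1+o(1))\,rs.$$
Apply Theorem 4(a). ∎

*Corollary 2(i).* Run (2) with $Mn$ features and give one block of $n$ features to each user. Use the regeneration of Appendix B.4 that observes $(I,Z)$, with $s=\varepsilon^2/(5000MB)$. Inequality (4), the coupling and the small-ball estimate then hold with $MB$ in place of $B$. The coupling fails with probability at most $\alpha$, and the Azuma–Hoeffding step fails with probability at most $\alpha$ for each block.

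Conversely, the intersection of the $M$ acceptance sets has false-positive rate at most $\alpha^M$. Apply Corollary 1(i) at that rate.

*Corollary 2(ii).* Give the users independent keys at level $\alpha=M^{-2}$, and embed the chosen user's key. It is missed with probability at most $2M^{-2}$. The other keys are independent of $Y$, so one of them accepts with probability at most $1/M$.

Conversely, append the user's index to the key, and accept when the decoder returns that index. This gives a scheme with false-positive rate at most $1/M$, to which Corollary 1(i) applies. ∎

## C Auxiliary Results

Call $\nu$ *$s$-strongly log-concave* if it has density $e^{-V}$ on an affine subspace, where $V-\|\cdot\|^2/(2s)$ is convex and may take the value $+\infty$. We use five published facts.

**F1** [Str65]. If $\mu(A)\le\nu(\{y:\operatorname{dist}(y,A)\le\delta\})+\eta$ for all closed $A$, then some coupling of $\mu$ and $\nu$ has distance greater than $\delta$ with probability at most $\eta$.

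**F2** [Led01, Ch. 2 and 5]. Let $\nu$ be $s$-strongly log-concave. Then $\nu(A)\nu(A')\le e^{-\operatorname{dist}(A,A')^2/(4s)}$. Every 1-Lipschitz $g$ has variance at most $s$ and satisfies $\nu(g-\int g\,d\nu\ge u)\le e^{-u^2/(2s)}$ for $u\ge0$.

**F3** (Davies–Gaffney; [Gri09, Ch. 11–12]). Let $\mu$ be a probability measure with a smooth positive density on a complete connected Riemannian manifold. Its Langevin diffusion is reversible and does not explode. In the geodesic distance,
$$\int_AP_s(x,A')\,d\mu\le\sqrt{\mu(A)\mu(A')}\;e^{-\operatorname{dist}(A,A')^2/(4s)}.$$

**F4** [Wan97]. If $\nabla^2V\succeq-\kappa I$, then for bounded $g\ge0$,
$$(P_sg(x'))^2\le P_s(g^2)(x)\,\exp\Big(\frac{\kappa\|x-x'\|^2}{1-e^{-2\kappa s}}\Big),$$
with the limiting value when $\kappa=0$.

**F5** [Tal96]. Let $T$ be increasing and triangular, meaning that its $i$-th coordinate depends only on $w_{\le i}$ and increases in $w_i$. Then
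$$\int\|T(w)-w\|^2\,d\gamma\le2\,\mathrm{KL}(T_\#\gamma\,\|\,\gamma).$$
This is the coupling used in Talagrand's proof; see also [BEMN25].

**Lemma 1.**

*(i) $P_s$ satisfies $(C_s)$.*

*(ii) If $S$ is 1-Lipschitz, then $R_s^S$ satisfies $(H_s)$.*

*(iii) If also $\|Sx-Sy\|\ge\|x-y\|/\Lambda$ and $S_\#\mu$ is log-concave, then $R_s^S$ satisfies $(C_{\Lambda^2s})$.*

*(iv) If $\nabla^2V\succeq-\kappa I$ and $0\le 2\kappa s\le1$, then $R_s$ satisfies $(C_s)$ and $P_s$ satisfies $(H_s)$.*

*Proof.* Part (i) is F3.

For (ii), put $g(z)=\mu_z(D)\in[0,1]$. The likelihood ratio of $\mathcal N(Sx',sI_d)$ to $\mathcal N(Sx,sI_d)$ has second moment $e^{\|Sx-Sx'\|^2/s}$ under the latter law. Apply the Cauchy–Schwarz inequality and $g^2\le g$.

For (iii), note that $\int_AR(x,A')\,d\mu=\mathbb E[\mu_Z(A)\mu_Z(A')]$. The posterior of $S(X)$ is $s$-strongly log-concave, and $\operatorname{dist}(SA,SA')\ge\operatorname{dist}(A,A')/\Lambda$. Apply F2.

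For (iv), the posteriors of $R_s$ are $2s$-strongly log-concave, so F2 gives $(C_s)$. Property $(H_s)$ for $P_s$ follows from F4 and
$$\frac{\kappa}{1-e^{-2\kappa s}}\le\frac1{2s}+\kappa\le\frac1s.\qquad∎$$

**Lemma 2.** *Under Assumption 1, there is a map $S$ with $S_\#p_t=\mathcal N(0,(1-a_t^2)I_d)$ and*
$$\|x-y\|/\Lambda\le\|Sx-Sy\|\le\|x-y\|,\qquad \Lambda=\Big(\frac{1+a_t}{1-a_t}\Big)^{L/2}.$$

*Proof.* Parametrize the noise by $a=e^{-\tau}$, starting from $a=a_t$. By Tweedie's formula, the densities solve the continuity equation with the smooth velocity
$$b_\tau(x)=-x-\nabla\log p_\tau(x)=\frac{a^2x-af_\tau(x)}{1-a^2}.$$
The Jacobian $J_\tau$ is a positive multiple of a covariance matrix, so $0\preceq J_\tau\preceq LI_d$. Hence
$$\frac{a^2-aL}{1-a^2}\,I_d\preceq\nabla b_\tau\preceq\frac{a^2}{1-a^2}\,I_d .$$

The flow $S_\tau$ of $b$ is therefore globally defined and carries $p_t$ to $p_\tau$. The derivative of $\log\|S_\tau x-S_\tau y\|$ lies between the same two scalars. Integrating up to $\tau=\infty$,
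$$\int\frac{a^2\,d\tau}{1-a^2}=-\tfrac12\log(1-a_t^2),\qquad \int\frac{aL\,d\tau}{1-a^2}=\log\Lambda .$$

Thus the maps $S_\tau$ are uniformly Lipschitz. Since $p_\tau\to\gamma$ weakly, the points $S_\tau(0)$ stay bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $S_\infty$ that carries $p_t$ to $\gamma$. Take $S=\sqrt{1-a_t^2}\,S_\infty$. ∎

**Lemma 3.** *Let $\nu$ be $s$-strongly log-concave with $s\le\Delta^2$, and let $\phi$ be 1-Lipschitz. If $\operatorname{tr}\operatorname{Cov}_\nu(\phi)\ge25\Delta^2$, then $\nu(U(y,3\Delta))\le e^{-\Delta^2/(2s)}$ for every $y$.*

*Proof.* The function $g=\rho(y,\cdot)$ is 1-Lipschitz, and $\int g^2\,d\nu\ge25\Delta^2$. By F2 its variance is at most $\Delta^2$, so its mean is at least $4\Delta$. Apply the tail bound in F2 to $-g$ with $u=\Delta$. ∎
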